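# T-Monotone Schemes with Bounded Stencils for the p-Laplacian and a Class of Quasilinear Obstacle Problems

Claude

*Autonomous unpublished manuscript*

The monotone convergence theory of active set methods requires a T-monotone discrete operator, but the usual discretizations of $-\operatorname{div}a(\nabla u)$ lose this property. In this work, we study when it can be kept with a stencil of bounded size. We consider fluxes $a$ that are independent of $x$, are $C^2$ away from the origin, and satisfy $|\xi||D^2a(\xi)|\le\kappa|Da(\xi)|$ with $Da(\xi)\ne0$ there. They may be degenerate or singular and need not be gradients. If the ellipticity ratio of $Da$ is bounded, we construct, on every quasi-uniform set of nodes, a conservative and strictly T-monotone scheme that is exact on affine functions and couples only nodes within a fixed multiple of the mesh size. Conversely, for gradient fluxes in this class, a bounded ratio is necessary if one Cartesian stencil is to serve all orientations of the grid. In particular, the $p$-Laplacian has such a scheme for every $1<p<\infty$, and the minimal surface operator has no consistent T-monotone difference scheme of fixed width. For Lipschitz obstacles and bounded loads, the discrete solutions of the bilateral problem converge in $L^1$, and a nested active set method computes them in finitely many steps. The main result is an existence theorem, and its stencils are not optimized.

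## 1. Introduction

Active set, policy iteration, and Schwarz methods for obstacle problems have a global convergence theory that rests on a comparison principle [1–5]. For nonlinear problems, the natural hypothesis is that the discrete operator is T-monotone. He and Yang [1] study the bilateral problem under this hypothesis and point to nonlinear elliptic operators as its field of application. Their test problem is semilinear, with the five-point Laplacian as its principal part.

When the principal part is nonlinear, the hypothesis itself is the difficulty. The operator $-\operatorname{div}a(\nabla u)$ is T-monotone whenever $a$ is monotone, but its discretizations usually are not. Consider linear finite elements for the $p$-Laplacian on the uniform mesh of right triangles. At an affine function with gradient $\xi$, the two ends of a hypotenuse are coupled by a multiple of $(p-2)|\xi|^{p-4}\xi_1\xi_2$. This coefficient takes both signs, so T-monotonicity fails for every $p\ne2$. One is led to ask which quasilinear operators have a sparse T-monotone discretization at all.

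For linear operators, the corresponding question goes back to Motzkin and Wasow [6]. They showed that difference schemes of positive type exist with a width depending on the ellipticity ratio, and that no single width serves all ratios. Kuo and Trudinger [7] extended the construction to fully nonlinear uniformly elliptic equations in nondivergence form; see also [8, 9]. These schemes need not be conservative or monotone for the Euclidean inner product. For quasilinear finite elements, a maximum principle holds on nonobtuse meshes [10], but it compares a solution only with constants. The comparison principles of Pollock and Zhu [11] require additional conditions on the discretization. The difficulty of combining coercivity with a maximum principle on general meshes is reviewed in [12].

For the $p$-Laplacian, Oberman [13] gave a wide-stencil scheme for the normalized operator. The closest work to ours is that of del Teso and Lindgren [14], who treat the variational operator by summing $|u(x+y)-u(x)|^{p-2}(u(x+y)-u(x))$ over a ball of radius $r$. Their consistency theorem requires $r/h\to\infty$, for instance $h=o(r^{3/2})$ when $p\ge3$. Some growth is unavoidable for two-point fluxes, because no finite sum of them reproduces $|\xi|^{p-2}\xi$ unless $p$ is an even integer (Section 5).

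In this paper, we show that interactions among several points remove this obstruction. Suppose that the flux is independent of $x$, satisfies the smoothness condition (A1) below, and has a bounded ellipticity ratio. Then it is reproduced *exactly* by a conservative, strictly T-monotone scheme with a bounded stencil, on any quasi-uniform set of nodes. T-monotonicity holds for all grid functions and all mesh sizes. On Cartesian grids, the scheme is variational when the flux is a gradient, and it is consistent to second order where the data are smooth and $\nabla u\ne0$. For gradient fluxes satisfying (A1), the bound on the ratio is also necessary when all orientations of the grid are allowed. To our knowledge, the existence result is new even for the $p$-Laplacian with general $p$ on the square grid.

The proof first approximates the flux uniformly by a scheme with the correct signs. Averaging over integer matrices improves this to an approximation of first derivatives. The remaining error is then absorbed by a term whose couplings are all strictly negative. Several ingredients are familiar. Elimination of interior unknowns preserves the sign structure, as partial minimization preserves submodularity [15], and local problems are used to define multiscale finite elements [16]. Our smoothing lemma is in the spirit of Richberg [17]. The necessity proof is the argument of [6]. Continuum limits of given submodular lattice energies are studied in [18], whereas here the limit is prescribed.

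Section 2 contains the notation and the model problem. The schemes are constructed in Section 3, where the converse is also proved. Section 4 treats convergence of the schemes and of an active set method. Examples are given in Section 5, and Section 6 closes the paper.

## 2. Preliminaries

Throughout, $d\ge2$, the symbol $|\cdot|$ denotes Euclidean and operator norms, and $v^+=\max\{v,0\}$.

**Definition 1.** A map $f:\mathbb R^n\to\mathbb R^n$ is *strictly T-monotone* if $\langle f(u)-f(v),(u-v)^+\rangle>0$ whenever $(u-v)^+\neq0$. It is *off-diagonally antitone* if $f_i(u)$ is nonincreasing in $u_k$ for all $k\ne i$.

A continuous T-monotone map is off-diagonally antitone [1, Lemma 4]. Conversely, if $f$ is off-diagonally antitone and $y=\min\{u,v\}$, then $f_i(y)\ge f_i(v)$ wherever $u_i>v_i$. Hence
$$\langle f(u)-f(v),(u-v)^+\rangle\ge\langle f(u)-f(y),u-y\rangle, \tag{1}$$
so such a map is strictly T-monotone as soon as it is strictly monotone.

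Let the flux $a:\mathbb R^d\to\mathbb R^d$ be continuous, with $a(0)=0$, and of class $C^2$ away from $0$. We use two conditions, required for some $\kappa\ge1$, all $\xi\ne0$, and all $\zeta\in\mathbb R^d$:
$$Da(\xi)\neq0,\qquad |\xi|\,|D^2a(\xi)|\le\kappa|Da(\xi)|, \tag{A1}$$
$$\zeta\cdot Da(\xi)\zeta\ge\kappa^{-1}|Da(\xi)|\,|\zeta|^2. \tag{A2}$$
Condition (A2) says that the *ellipticity ratio* is bounded. It allows $Da(\xi)$ to tend to zero or infinity as $\xi$ does. Both conditions are assumed unless stated otherwise. In Sections 2 and 3, the positive constants $c,C$ depend only on $d$, $\kappa$, and their subscripts.

Let $g(t)$ be the mean of $a(t\theta)\cdot\theta$ over $|\theta|=1$, and put $\gamma(t)=g(t)/t$. For maps $F$ on $\mathbb R^d$, we use the weighted norms
$$\|F\|_k=\max_{0\le j\le k}\ \sup_{\xi\ne0}\frac{|\xi|^j|D^jF(\xi)|}{g(|\xi|)}. \tag{2}$$

**Lemma 2.** *The function $g$ is positive on $(0,\infty)$, and*
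$$s^{1/\kappa}\le g(st)/g(t)\le s^\kappa\qquad(s\ge1,\ t>0), \tag{3}$$
$$\|a\|_2\le C,\qquad \zeta\cdot Da(\xi)\zeta\ge c\,\gamma(|\xi|)|\zeta|^2. \tag{4}$$
*Moreover, every continuous map satisfying the second inequality in (4) satisfies*
$$(a(\xi)-a(\xi'))\cdot(\xi-\xi')\ge c\,\gamma(|\xi|+|\xi'|)\,|\xi-\xi'|^2\qquad(\xi\ne\xi'). \tag{5}$$

*Proof.* Let $M(t)$ be the mean of $|Da(t\theta)|$. The derivative $g'(t)$ is the mean of $\theta\cdot Da(t\theta)\theta$. By the divergence theorem on annuli, $g'+(d-1)g/t$ is the mean of $\operatorname{tr}Da(t\theta)$. Thus (A2) places both $g'$ and $g/t$ in $[M/\kappa,M]$. This gives $1/\kappa\le tg'/g\le\kappa$, which is Lieberman's condition [19], and (3) follows.

By (A1), $|Da|$ varies by at most a factor $e^{\pi\kappa}$ on each sphere, so $|Da(\xi)|$ is comparable to $\gamma(|\xi|)$. Together with (A1), (A2), and $\int_0^t\gamma\le\kappa g(t)$, this proves (4).

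For (5), assume $|\xi|\ge|\xi'|$ and integrate along the segment. On the quarter nearest to $\xi$, the norm lies between $|\xi|/2$ and $|\xi|$. The rest of the segment contributes a nonnegative amount. □

Put $w(t)=\int_0^tg$. By (3), $w$ and its conjugate satisfy the $\Delta_2$ condition, so the Orlicz–Sobolev space $W^{1,w}$ is reflexive [20]. For the $p$-Laplacian it is $W^{1,p}$.

**Problem 3.** Let $\Omega$ be a bounded Lipschitz domain and $b\in L^\infty(\Omega)$. Let $\phi\le\psi$ be Lipschitz on $\overline\Omega$, with $\phi\le0\le\psi$ on $\partial\Omega$. Put $K=\{v\in W_0^{1,w}(\Omega):\phi\le v\le\psi\}$. Find $u\in K$ such that
$$\int_\Omega a(\nabla u)\cdot\nabla(v-u)\ge\int_\Omega b\,(v-u)\qquad\forall v\in K. \tag{6}$$

The schemes are assembled from local pieces. A *stencil* is a finite set $S\subset\mathbb Z^d$ that contains $0$ and spans $\mathbb R^d$. We write $S_0=\{0,e_1,\dots,e_d\}$. For $u\in\mathbb R^S$, let $[u]$ be the distance from $u$ to the constant vectors. Put $\ell_\xi=(\xi\cdot z)_{z\in S}$, so that $[\ell_\xi]$ is comparable to $|\xi|$. For maps on $\mathbb R^S$, the norms (2) are defined with $[u]$ in place of $|\xi|$.

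**Definition 4.** An *element* on $S$ is a continuous, off-diagonally antitone map $G:\mathbb R^S\to\mathbb R^S$ that is unchanged when a constant is added to its argument and satisfies $\sum_zG_z=0$. Its *flux* is
$$a_G(\xi)=\sum_{z\in S}G_z(\ell_\xi)\,z. \tag{7}$$
It is *variational* if $G=\nabla\Phi$, in which case $a_G$ is the gradient of $\xi\mapsto\Phi(\ell_\xi)$. It is *regular* if $G(0)=0$, if $G$ is $C^1$ off the constants, and if there are $c_1,c_2>0$ such that
$$-c_2\gamma([u])\le\partial_{z'}G_z(u)\le-c_1\gamma([u])\qquad(z'\ne z,\ [u]>0). \tag{8}$$

The Jacobian $J$ of an element has zero row and column sums. Therefore
$$y\cdot Jy=-\tfrac12\sum_{z\ne z'}J_{zz'}(y_z-y_{z'})^2. \tag{9}$$
By mollification, every element is a monotone map. For a regular element, the proof of (5) gives
$$(G(u)-G(v))\cdot(u-v)\ge c\,c_1\,\gamma([u]+[v])\,[u-v]^2\qquad([u-v]>0). \tag{10}$$

## 3. T-Monotone Schemes for the Variational Inequality Problem

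In this section, we write $a$ as a finite sum of fluxes of regular elements and assemble these elements into a scheme. We begin with four lemmas.

**Lemma 5.** *Let $G$ be an element on $S$ with $\|G\|_0\le M$. Suppose that $\partial_{z'}G_z\le-\mu\gamma([u])$ for $z'\ne z$, in the sense of distributions off the constants, where $\mu>0$. For $0<\delta\le1/2$, there is a regular element $\widetilde G$ on $S$, smooth off the constants, such that $\widetilde G(u)$ lies within $\delta g([u])$ of the convex hull of*
$$\{G(v):|v-u|\le\delta[u]\}.$$
*It is variational if $G$ is. The constants in (8) and a bound for $\|\widetilde G\|_2$ depend only on $d,\kappa,S,M,\mu,\delta$.*

*Proof.* Choose $0\le\chi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\chi(t-k)=1$. For $L\ge1$, put
$$\chi_k(u)=\chi(L^{-1}\log[u]-k),\qquad r_k=\delta e^{L(k-1)}.$$
On the support of $\chi_k$, we have $e^{-2L}\delta[u]\le r_k\le\delta[u]$, and $|D^j\chi_k|\le C_SL^{-1}[u]^{-j}$ for $j=1,2,3$.

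Let $G^{(k)}$ be the mollification of $G$ with radius $r_k$, and set $\widetilde G=\sum_k\chi_kG^{(k)}$. If $G=\nabla\Phi$, normalize $\Phi(0)=0$, so that $|\Phi(u)|\le M[u]g([u])$, and set instead
$$\widetilde G=\nabla\sum_k\chi_k\Phi^{(k)}=\sum_k\chi_kG^{(k)}+\sum_k\Phi^{(k)}\nabla\chi_k.$$
The last sum is bounded by $C_SML^{-1}g([u])$.

In both cases, $\widetilde G$ is invariant under constants and has zero sum. At most two of the $\chi_k$ are nonzero at any point, so (3) gives
$$\partial_{z'}\widetilde G_z(u)\le(-c\mu+C_SM/L)\,\gamma([u])\qquad(z'\ne z).$$
Take $L$ so large that $C_SM/L\le\min\{c\mu/2,\delta\}$. The remaining bounds follow from $|D^jG^{(k)}|\le C_SMg([u])r_k^{-j}$ on the support of $\chi_k$. Finally, $\widetilde G$ extends continuously by zero to the constants. The extension is off-diagonally antitone, because a coordinate line meets the constants at most once. □

The next lemma provides the strictly negative couplings. The obvious energy $\sum|u_z-u_{z'}|^p$ does not do so when $p>2$, since its mixed derivative vanishes where $u_z=u_{z'}$.

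**Lemma 6.** *Every stencil $S$ carries a regular variational element $B^S$, smooth off the constants, with $\|B^S\|_2\le C_S$. Its constants in (8) depend only on $d,\kappa,S$.*

*Proof.* Define, with repeated indices allowed,
$$\Theta_0(u)=\sum_{z,z',z''\in S}\Big\{\big(\max\{u_z,u_{z'}\}-u_{z''}-1\big)^++\big(u_{z''}-\min\{u_z,u_{z'}\}-1\big)^+\Big\}.$$
Up to an affine function, each term is a maximum, or the negative of a minimum, of shifted coordinates. Its mixed second derivatives are therefore nonpositive measures. Let $\Theta$ be a mollification of $\Theta_0$ with radius $1/4$, by a kernel that is positive near $0$. Then $\Theta$ is Lipschitz, is invariant under constants, and vanishes for small $[u]$.

We claim that, for $[\theta]=1$ and $z\ne z'$, the derivative $\partial_z\partial_{z'}\Theta$ is strictly negative at some positive multiple of $\theta$. If $\theta_z>\theta_{z'}$, the term $(u_z-u_{z'}-1)^+$ has a kink at $\theta/(\theta_z-\theta_{z'})$. The opposite case is symmetric. If $\theta_z=\theta_{z'}$, choose $z''$ with $\theta_{z''}\ne\theta_z$. Near $2\theta/|\theta_z-\theta_{z''}|$, one term equals $\max\{u_z,u_{z'}\}$ or $-\min\{u_z,u_{z'}\}$ plus an affine function, and it has a kink at that point. This proves the claim.

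Let $B$ be the gradient of $\int_0^\infty g(t)\Theta(u/t)\,dt$, that is,
$$B(u)=\int_0^\infty\gamma(t)\,\nabla\Theta(u/t)\,dt.$$
Only $t\le C[u]$ contributes, so $B$ is a variational element with $\|B\|_0\le C_S$. By monotone convergence, the substitution $t=s[u]$, and (3), we have in the sense of distributions
$$-\partial_{z'}B_z(u)\ge\gamma([u])\int_0^\infty\min\{s^{1/\kappa},s^\kappa\}\,\big|\partial_z\partial_{z'}\Theta(\theta/s)\big|\,\frac{ds}{s^2},\qquad\theta=u/[u].$$
The integral is positive by the claim, and it is lower semicontinuous in $\theta$ by Fatou's lemma. It is thus bounded below by some $c_S>0$ on $\{[\theta]=1\}$, which is compact modulo constants. Lemma 5 completes the proof. □

We now set aside a small multiple of $B^{S_0}$. Fix $\varepsilon_0=\varepsilon_0(d,\kappa)>0$ so small that
$$\tilde a=a-\varepsilon_0a_{B^{S_0}} \tag{11}$$
still satisfies (4), and hence (5), with the same $g$ and new constants. If $a$ is a gradient, so is $\tilde a$.

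**Lemma 7.** *For every $\varepsilon>0$, there is a regular element $G$, smooth off the constants, with $\|a_G-\tilde a\|_0\le\varepsilon$ and $\|a_G\|_2\le C_\varepsilon$. It is variational if $a$ is a gradient. Its stencil and its constants in (8) depend only on $d,\kappa,\varepsilon$.*

*Proof.* Let $Q=(0,1)^d$, let $L$ be large, and put
$$N=\lceil L^{2+\kappa}\rceil,\qquad S=\{0,\dots,N\}^d,\qquad\beta(t)=Lg(L|t|)\operatorname{sign}t.$$
For $x\in\partial Q$, let $\pi(x)\in S$ be a point nearest to $Nx$. For $u\in\mathbb R^S$, put $\hat u(x)=u_{\pi(x)}/N$. Let $v\in W^{1,w}(Q)$ solve the Robin problem
$$\int_Q\tilde a(\nabla v)\cdot\nabla y+\int_{\partial Q}\beta(v-\hat u)\,y=0\qquad\forall y\in W^{1,w}(Q). \tag{12}$$
By (3)–(5) and the trace and Friedrichs inequalities, the operator in (12) is bounded, hemicontinuous, strictly monotone, and coercive. The Browder–Minty theorem gives a unique solution. Define
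$$E_z(u)=\frac1N\int_{\{x\in\partial Q:\ \pi(x)=z\}}\beta(\hat u-v). \tag{13}$$

If $u\le u'$, testing the difference of the two equations with $(v-v')^+$ gives $v\le v'$. Hence $E$ is off-diagonally antitone. Adding a constant to $\hat u$ adds the same constant to $v$. By comparison, $\|v-v'\|_{L^\infty}\le|u-u'|_\infty/N$ for all $u,u'$. Thus $E$ is continuous and invariant under constants, and $\|E\|_0\le C_L$. Taking $y=1$ gives $\sum_zE_z=0$, so $E$ is an element. If $\tilde a=\nabla\widetilde W$, then $E$ is the gradient of
$$\min_v\Big\{\int_Q\widetilde W(\nabla v)+\int_{\partial Q}w(L|v-\hat u|)\Big\}.$$

We claim that
$$\Big|\sum_zE_z(u)z-\tilde a(\xi)\Big|\le CL^{-1/2}g(|\xi|)\qquad\text{whenever }|u-\ell_\xi|_\infty\le|\xi|. \tag{14}$$
Replacing $\tilde a$ and $g$ by $\tilde a(t\,\cdot)/g(t)$ and $g(t\,\cdot)/g(t)$ preserves the constants in (3)–(5). We may therefore assume $|\xi|=1$ and $g(1)=1$.

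Then $|\hat u-\xi\cdot x|\le C/N$. By comparison with constants, $e=v-\hat u$ satisfies $|e|\le C$ on $\partial Q$. Hence $|\beta(e)|/N\le CL^{1+\kappa}/N\le C/L$. Put
$$\mathcal D=(\tilde a(\nabla v)-\tilde a(\xi))\cdot(\nabla v-\xi)\ge0.$$
Testing (12) with $y=v-\xi\cdot x$, and writing $\nu$ for the outer normal, we obtain
$$\int_Q\mathcal D=-\int_{\partial Q}(\beta(e)+\tilde a(\xi)\cdot\nu)\,y\le\int_{\partial Q}\big(C|e|-\beta(e)e\big)+\frac CL\le\frac{C'}L. \tag{15}$$
In the last step, the integrand is at most $C/L$ where $|e|\le1/L$. Elsewhere it is nonpositive, because $|\beta(e)|\ge L\ge C$.

By (4) and (5), $|\tilde a(\nabla v)-\tilde a(\xi)|$ is at most $C\mathcal D^{1/2}$ where $|\nabla v-\xi|\le1/2$, and at most $C\mathcal D$ elsewhere. So (15) gives $|\int_Q\tilde a(\nabla v)-\tilde a(\xi)|\le CL^{-1/2}$. Testing (12) with the coordinate functions shows that
$$\sum_zE_z(u)z-\int_Q\tilde a(\nabla v)=\int_{\partial Q}\beta(e)\Big(x-\frac{\pi(x)}N\Big),$$
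and the right-hand side is bounded by $C/L$. This proves (14).

Apply Lemma 5 to $E+\mu B^S$, with $\delta$ so small that $\delta[\ell_\xi]\le|\xi|$ for all $\xi$. Since (14) is preserved by convex combinations, the resulting element satisfies
$$\|a_G-\tilde a\|_0\le CL^{-1/2}+C_S(\mu+\delta).$$
Choose first $L$, and then $\mu$ and $\delta$. The bound on $\|a_G\|_2$ follows from the bound on $\|G\|_2$. □

An error that is small only in $\|\cdot\|_0$ cannot be absorbed, since the sign condition concerns derivatives. The next lemma gains the missing derivative.

**Lemma 8.** *For every $\varepsilon>0$, there are regular elements $G^1,\dots,G^r$, smooth off the constants, such that $\|\sum_{j=1}^ra_{G^j}-\tilde a\|_1\le\varepsilon$. They are variational if $a$ is a gradient. Their number, stencils, and constants in (8) depend only on $d,\kappa,\varepsilon$.*

*Proof.* For a matrix $A$ with $|A-I|\le1/2$, put $F_A(\xi)=AF(A^{\mathsf T}\xi)$. Suppose that $A=M/k$, where $M$ is an integer matrix and $k\in\mathbb N$. If $G$ is a regular element on $S$, then
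$$G^A_{Mz}(u)=k^{-1}G_z\big((u_{Mz'}/k)_{z'\in S}\big)$$
defines a regular element on $MS$ with flux $(a_G)_A$. It is variational if $G$ is.

Let $\rho$ be a smooth probability density on the $d\times d$ matrices, supported in $|A-I|<\tau$, where $\tau\le1/2$. Define
$$PF=\int F_A\,\rho(A)\,dA,\qquad P_kF=k^{-d^2}\sum_{M\in\mathbb Z^{d\times d}}\rho(M/k)F_{M/k}.$$
Then
$$\|PF-F\|_1\le C\tau\|F\|_2,\qquad\|P_kF-PF\|_1\le\frac{C_\tau}k\|F\|_2,\qquad\|PF\|_1\le C_\tau\|F\|_0. \tag{16}$$
The first two estimates hold because $A\mapsto F_A$ is Lipschitz for $\|\cdot\|_1$, with constant $C\|F\|_2$.

For the third, the bound on $PF$ itself follows from (3). To bound its derivative, put $Z=\zeta\xi^{\mathsf T}/|\xi|^2$, so that $\xi+t\zeta=(I+tZ)\xi$. In the integral for $(PF)(\xi+t\zeta)$, substitute $A'=(I+tZ)^{\mathsf T}A$. The argument of $F$ becomes $A'^{\mathsf T}\xi$, and $t$ appears only in the smooth factor $A\rho(A)$ and in the Jacobian. Differentiation at $t=0$ gives
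$$|D(PF)(\xi)\zeta|\le C_\tau|Z|\,\|F\|_0\,g(|\xi|),\qquad|Z|=|\zeta|/|\xi|.$$

Now take $G$ from Lemma 7 with tolerance $\varepsilon'$. By (16),
$$\|P_ka_G-\tilde a\|_1\le\|P\tilde a-\tilde a\|_1+\|P(a_G-\tilde a)\|_1+\|(P_k-P)a_G\|_1\le C\tau+C_\tau\varepsilon'+\frac{C_{\tau,\varepsilon'}}k.$$
Choose $\tau$, then $\varepsilon'$, and then $k$. The required elements are the nonzero maps $k^{-d^2}\rho(M/k)G^{M/k}$. □

We can now prove the main result.

**Theorem 9.** *Let $a$ satisfy (A1) and (A2). Then there are regular elements $G^0,\dots,G^r$, on stencils $S_0,\dots,S_r$, such that*
$$\sum_{j=0}^ra_{G^j}(\xi)=a(\xi)\qquad\text{for all }\xi\in\mathbb R^d. \tag{17}$$
*Their number, stencils, and constants in (8) depend only on $d$ and $\kappa$. They are variational if $a$ is a gradient. Off the constants, they are as smooth as $a$ is off the origin.*

*Proof.* Take $G^1,\dots,G^r$ from Lemma 8, and put $q=\tilde a-\sum_{j\ge1}a_{G^j}$. For $u\in\mathbb R^{S_0}$, let $\nabla_0u=(u_{e_i}-u_0)_{i=1}^d$, and define
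$$V_{e_i}(u)=q_i(\nabla_0u),\qquad V_0(u)=-\sum_iq_i(\nabla_0u).$$
The map $V$ is continuous, is invariant under constants, and has zero sum. Its flux (7) is $q$, and it is a gradient if $q$ is. Since $\|q\|_1\le\varepsilon$, we have $|DV(u)|\le C\varepsilon\gamma([u])$.

The number $\varepsilon_0$ and the element $B^{S_0}$ were fixed before $\varepsilon$. For sufficiently small $\varepsilon=\varepsilon(d,\kappa)$, the map $G^0=\varepsilon_0B^{S_0}+V$ therefore satisfies (8). Identity (17) follows from (11). □

The reflection of an element $G$ is the element on $-S$ given by $\check G_{-z}(u)=-G_z((-u_{-z'})_{z'\in S})$. It has the same flux as $G$. From now on, we replace each $G^j$ by the pair $G^j/2$, $\check G^j/2$ and renumber, keeping $G^0$ on $S_0$.

Next, we assemble the scheme. A node set $\mathcal N\subset\mathbb R^d$ is *quasi-uniform* if every closed ball of radius $h$ contains a node and distinct nodes are at least $\sigma h$ apart, with $\sigma>0$ fixed. For $x\in h\mathbb Z^d$, let the cluster $\mathcal N(x)$ consist of the nodes within $2dh$ of $x$. Put $H=mh$, where the integer $m>4d$ is chosen below. In the Cartesian case $\mathcal N=h\mathbb Z^d$, we take instead $\mathcal N(x)=\{x\}$ and $H=h$.

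A *tuple* for $G^j$ at $x$ is a choice $X=(X_z)_{z\in S_j}$ with $X_z\in\mathcal N(x+Hz)$. Its nodes are distinct. For a nodal function $u$, write $u_X=(u(X_z)/H)_z$. If $u$ is affine with gradient $\xi$, then $u_X$ differs by a constant from
$$\ell^X_\xi=\big(\xi\cdot(X_z-x)/H\big)_z,\qquad\text{where }|\ell^X_\xi-\ell_\xi|\le C|\xi|/m.$$
Fix a linear map $\Pi:\mathbb R^{S_j}\to\mathbb R^d$ that annihilates constants and satisfies $\Pi\ell_\xi=\xi$. For large $m$, the equation $\Pi\ell^X_\xi=\Pi v$ has a unique solution $\xi$, and we set
$$T_Xv=v+\ell_\xi-\ell^X_\xi.$$
Then $T_X$ fixes constants, maps $\ell^X_\xi$ to $\ell_\xi$, and satisfies $|T_X-I|\le C/m$. By (8) and the vanishing row sums, $|DG^j(v)|\le C\gamma([v])$. We can thus fix $m=m(d,\kappa)$ so that every $G^j\circ T_X$ is a regular element, with uniform constants. In the Cartesian case, $T_X=I$.

The discrete operator $f$ is defined by
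$$\langle f(u),y\rangle=h^d\sum_j\sum_{x\in h\mathbb Z^d}\operatorname*{mean}_X\ G^j(T_Xu_X)\cdot y_X \tag{18}$$
for finitely supported $y$, where the mean is over all tuples for $G^j$ at $x$.

Let $\bar y$ be the function that equals, on $x+[0,h)^d$, the mean of $y$ over $\mathcal N(x)$. Put $\langle b_h,y\rangle=\int_\Omega b\bar y$. We identify $\mathbb R^n$ with the nodal functions that vanish outside $\Omega$. The discrete problem is to find $u_h\in K_h=\{v\in\mathbb R^n:\phi\le v\le\psi\text{ at the nodes in }\Omega\}$ such that
$$\langle f(u_h)-b_h,v-u_h\rangle\ge0\qquad\forall v\in K_h. \tag{19}$$

**Theorem 10.** *Let $a$ satisfy (A1) and (A2), and let $\mathcal N$ be quasi-uniform or Cartesian.*

(a) *The operator $f$ is off-diagonally antitone and vanishes on affine functions. The component $f_i$ depends only on nodes within $C(d,\kappa)h$ of node $i$. The scheme is conservative: $f_i=\sum_kF_{ik}$ with local fluxes $F_{ik}=-F_{ki}$.*

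(b) *On $\mathbb R^n$, $f$ is continuous and strictly T-monotone. Problem (19) has a unique solution. So does every reduced system, in which $u_i$ is prescribed for some indices and $f_i(u)$ for the others.*

(c) *In the Cartesian case, $f$ is the gradient of a convex function if $a$ is a gradient. If $v\in C^2$ and $\nabla v(x)\ne0$ at a node $x$, then*
$$h^{-d}f(v)(x)=-\operatorname{div}a(\nabla v)(x)+o(1).$$
*The error is $O(h^2)$ if $v\in C^4$ and $a$ is $C^3$ off the origin.*

*Proof.* (a) The signs and the locality hold term by term. Each term is conservative, because $G_z=\sum_{z'}(G_z-G_{z'})/\#S$. For affine $u$ with gradient $\xi$, the contribution of $G^j$ to (18) is
$$h^dH^{-1}\sum_zG^j_z(\ell_\xi)\sum_x\bar y(x+Hz).$$
The inner sum does not depend on $z$, so this vanishes.

(b) A nonzero $y\in\mathbb R^n$ is nonconstant on some tuple for $G^0$. To see this, start at a node where $y\ne0$ and move from cluster to cluster in steps $He_1$ until $\Omega$ is left. Hence (10) shows that $f$ is strictly monotone, and that $\langle f(u)-f(v),u-v\rangle/|u-v|\to\infty$ as $|u|\to\infty$ for fixed $v$. These two properties give existence and uniqueness [21]. Strict T-monotonicity follows from (1).

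(c) The first statement follows by summing the potentials of the elements. For consistency, fix an element $G$ of Theorem 9 and put
$$F(t)=\sum_zG_z(U^z(t)),\qquad U^z_{z'}(t)=\int_0^1\nabla v\big(x+st(z'-z)\big)\cdot(z'-z)\,ds.$$
The pair $G/2$, $\check G/2$ contributes $(F(h)-F(-h))/(2h)$ to $h^{-d}f(v)(x)$. Let $\xi=\nabla v(x)$, $Y=D^2v(x)$, and $J=DG(\ell_\xi)$. The row and column sums of $J$ vanish, so
$$F'(0)=\tfrac12\sum_{z,z'}J_{zz'}\,(z'-z)\cdot Y(z'-z)=-\sum_{z,z'}J_{zz'}\,z\cdot Yz'=-\operatorname{tr}(Da_G(\xi)Y).$$
Summation and (17) give consistency. Under the additional hypotheses, $F$ is $C^3$ near $0$, and the centered difference has error $O(h^2)$. □

We turn to the converse. A *difference scheme of width $R$* is any family of functions $F_h$ of the values $v(hz)$, where $z\in\mathbb Z^d$ and $|z|_\infty\le R$. We call it *antitone* if $F_h$ is nonincreasing in each value with $z\ne0$. We call it *consistent* if $F_h(v)\to-\operatorname{div}a(\nabla v)(0)$ for every quadratic polynomial $v$ with $\nabla v(0)\ne0$. The *rotations* of $a$ are the fluxes $O^{\mathsf T}a(O\,\cdot)$ with $O\in SO(d)$.

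**Theorem 11.** *Let $a$ be a gradient satisfying (A1). The following are equivalent.*

(a) *Condition (A2) holds for some $\kappa$.*

(b) *For some $R$, every rotation of $a$ has a consistent scheme of width $R$ that is conservative, variational, and strictly T-monotone on every bounded domain.*

(c) *For some $R$, every rotation of $a$ has a consistent antitone scheme of width $R$.*

*If (c) holds, the extreme eigenvalues $\lambda_-\le\lambda_+$ of $Da(\xi)$, $\xi\ne0$, are positive and satisfy*
$$\lambda_+-\lambda_-\le2R\sqrt{\lambda_-\lambda_+}. \tag{20}$$

*Proof.* Conditions (A1) and (A2) are invariant under rotations, so Theorem 10 shows that (a) implies (b). By [1, Lemma 4], (b) implies (c).

Assume (c). The polynomial $x_1(x_1\pm x_2/R)$ vanishes at $0$ and is nonnegative on the stencil. Adding it to $\xi\cdot x$ cannot increase $F_h$. Consistency therefore gives $|A_{12}|\le RA_{11}$ for $A=Da(\xi)$. By rotation, this holds in every orthonormal basis. Thus $A$ is positive semidefinite, and $\lambda_+>0$ because $A\ne0$. Rotating in the plane of the extreme eigenvectors gives
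$$(\lambda_+-\lambda_-)t\le R(\lambda_-+\lambda_+t^2)\qquad(t\ge0).$$
This implies (20), and hence $\lambda_->0$ and $\lambda_+/\lambda_-\le(2R+1)^2$. □

For uniformly elliptic fluxes, no smoothness is needed, and the width can be bounded explicitly. Neither (A1) nor (A2) is assumed in the next result.

**Theorem 12.** *Suppose that $0<\lambda\le\Lambda$ and, for all $\xi,\xi'$,*
$$(a(\xi)-a(\xi'))\cdot(\xi-\xi')\ge\max\big\{\lambda|\xi-\xi'|^2,\ \Lambda^{-1}|a(\xi)-a(\xi')|^2\big\}. \tag{21}$$
*Then $a$ is the flux of an element on a subset of $\{0,\dots,R\}^d$, with $R\le C(d)\Lambda/\lambda$. The element is variational if $a$ is a gradient.*

*Proof.* Let $Q=(0,R)^d$ and $S=\partial Q\cap\mathbb Z^d$, and let $\varphi_z$ be the multilinear hat functions. Write $z\sim z'$ if $z,z'\in S$ and $|z-z'|_\infty=1$. Put
$$\mu=2\Lambda\|\nabla\varphi_0\|^2_{L^2(\mathbb R^d)},\qquad E_z(u)=\mu\sum_{z'\sim z}(u_z-u_{z'}).$$
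By the symmetry of the cube, the flux of $R^{-d}E$ is $t\xi$ with $0<t\le C(d)\Lambda/R$. Choose $R$ so that $t\le\lambda/2$. Then $a_1(\xi)=a(\xi)-t\xi$ satisfies (21) with constants $\lambda/2$ and $2\Lambda$.

Let $v\in H^1(Q)$ solve $\operatorname{div}a_1(\nabla v)=0$ with boundary values $\sum_zu_z\varphi_z$. Define
$$G_z(u)=R^{-d}\Big(\int_Qa_1(\nabla v)\cdot\nabla\varphi_z+E_z(u)\Big).$$
This map is continuous and invariant under constants. On $\partial Q$, we have $\sum_z\varphi_z=1$ and $\sum_z\varphi_z(x)z=x$, and affine data give an affine $v$. Hence $G$ has zero sum and flux $a$. If $a_1$ is a gradient, the integral is the partial derivative of the minimal energy with respect to $u_z$.

It remains to check the signs. Increase $u_{z'}$ by $s>0$, and let $y$ and $q$ be the resulting changes in $v$ and $a_1(\nabla v)$. Then $\operatorname{div}q=0$ and $|q|^2\le2\Lambda\,q\cdot\nabla y$. Since $\int_Q q\cdot\nabla y=s\int_Q q\cdot\nabla\varphi_{z'}$, we obtain $\|q\|_{L^2}\le2\Lambda s\|\nabla\varphi_{z'}\|_{L^2}$. Therefore $\int_Q q\cdot\nabla\varphi_z\le\mu s$. If $z\sim z'$, this is offset by the decrease $\mu s$ in $E_z$.

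If $|z-z'|_\infty\ge2$, then $\varphi_z\varphi_{z'}=0$. For $\tau>0$, the function $(\varphi_z-y/\tau)^+$ then has the same trace as $\varphi_z$, so
$$\int_Qq\cdot\nabla\varphi_z=\int_{\{y<\tau\varphi_z\}}\Big(q\cdot\nabla\varphi_z-\frac{q\cdot\nabla y}\tau\Big)\le\frac{\Lambda\tau}2\|\nabla\varphi_z\|_{L^2}^2.$$
Letting $\tau\to0$ shows that $G_z$ does not increase. □

To obtain a strictly T-monotone Cartesian scheme from Theorem 12, apply it to $a(\xi)-\lambda\xi/2$ and add the standard discretization of $-(\lambda/2)\Delta$.

## 4. Convergence Results

We first let the mesh size tend to zero. In this section, constants may depend on $\sigma$ and on the data, but not on $h$.

**Theorem 13.** *Let $a$ satisfy (A1) and (A2), and let the data be as in Problem 3. Let $u_h$ solve (19) on Cartesian or quasi-uniform node sets. As $h\to0$, the functions $\bar u_h$ converge in $L^1(\mathbb R^d)$ to the unique solution of (6), extended by zero. The same holds if each cluster mean is replaced by the value at any node of the cluster.*

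*Proof.* For a nodal function $y$, let $\omega_hy(x)$ be $H^{-1}$ times the oscillation of $y$ on $\bigcup_{z\in S_0}\mathcal N(x+Hz)$. Extend it as a constant to $x+[0,h)^d$. The triangle inequality gives three facts.

1. Some tuple $X$ for $G^0$ at $x$ satisfies $[y_X]\ge c\,\omega_hy(x)$.
2. For any tuple at $x$, $[y_X]\le C\sum_{x'}\omega_hy(x')$, where $x'$ runs over the grid points within $Ch$ of $x$.
3. The same sum bounds $|\bar y(x+he_i)-\bar y(x)|/h$. In the non-Cartesian case, this uses the overlap of neighboring clusters.

Let $v_0=\max\{\phi,\min\{0,\psi\}\}$, extended by zero. It is Lipschitz on $\mathbb R^d$ and admissible. Put $y_h=u_h-v_0$. The number of tuples at each point is bounded. Hence (10), (19), the three facts, and the discrete Poincaré inequality in $L^1$ give
$$c\int w(\omega_hy_h)-C\le\langle f(u_h)-f(v_0),y_h\rangle\le\langle b_h-f(v_0),y_h\rangle\le C\int\omega_hy_h.$$
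By (3), $w(t)\ge ct^s$ for $t\ge1$, where $s=1+1/\kappa$. All supports lie in a fixed bounded set, so
$$\int w(\omega_hu_h)\le C,\qquad\|\omega_hu_h\|_{L^s}\le C. \tag{22}$$

By the Kolmogorov–Riesz theorem, a subsequence of $\bar u_h$ converges in $L^1$ to some $u$. The difference quotients converge weakly in $L^s$ to the derivatives of $u$, and lower semicontinuity gives $\int w(|\nabla u|)<\infty$. The limit vanishes outside $\overline\Omega$ and lies between the obstacles in $\Omega$. Since $\Omega$ is Lipschitz, $u\in K$.

Let $v\in K$ be Lipschitz and extended by zero. Monotonicity and (19) give
$$\langle f(v)-b_h,v-u_h\rangle\ge0. \tag{23}$$
Suppose that $v$ is differentiable at $x'$, and let $x$ be the grid point whose cube contains $x'$. Then $T_Xv_X\to\ell_{\nabla v(x')}$ modulo constants, uniformly over the tuples at $x$. By dominated convergence, Hölder's inequality, and (22), we may replace $G^j(T_Xv_X)$ by $G^j(\ell_{\nabla v})$ at a cost $o(1)$. With $y=v-u_h$, this yields
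$$\langle f(v),y\rangle=\sum_{j,z}\int G^j_z(\ell_{\nabla v})\,\frac{\bar y(\cdot+Hz)-\bar y}H+o(1)\longrightarrow\int_\Omega a(\nabla v)\cdot\nabla(v-u),$$
where the last step uses (17). Hence (23) becomes
$$\int_\Omega a(\nabla v)\cdot\nabla(v-u)\ge\int_\Omega b(v-u). \tag{24}$$

Lipschitz functions are dense in $K$, as one sees by approximating with $C_c^\infty(\Omega)$ and truncating at the obstacles. So (24) holds for all $v\in K$. Replacing $v$ by $u+t(v-u)$, dividing by $t$, and letting $t\downarrow0$ gives (6). The solution is unique by (5), so the whole family converges. Finally, by (22), replacing the cluster means by nodal values changes $\bar u_h$ by $O(h)$ in $L^1$. □

The solvers designed for T-monotone operators now apply to (19). We record this for the nested form of Howard's algorithm [1, 4], whose inner loop is the unilateral active set method [2, 3]. The algorithm and the argument are known. Write $F=f-b_h$.

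**Algorithm 1: The nested active set method.**

*Step 1.* Set $U:=\{1,\dots,n\}$ and $u:=\psi$.

*Step 2.* If $F_i(u)\le0$ on $U$, stop. Otherwise remove from $U$ every $i$ with $F_i(u)>0$. Let $L$ be the complement of $U$, and set $u:=\phi$ on $L$.

*Step 3.* If $F_i(u)\ge0$ on $L$, go to Step 2. Otherwise remove from $L$ every $i$ with $F_i(u)<0$. Solve $u=\psi$ on $U$, $u=\phi$ on $L$, and $F_i(u)=0$ elsewhere. Repeat Step 3.

**Corollary 14.** *Under the hypotheses of Theorem 10, Algorithm 1 solves (19) with at most $n$ changes of $U$ and at most $n(n+1)/2$ reduced systems. The vectors entering Step 2 decrease monotonically.*

*Proof.* Strict T-monotonicity gives a comparison principle: if, for each $i$, either $u_i\le v_i$ or $F_i(u)\le F_i(v)$, then $u\le v$.

In Step 3, the current vector satisfies $F_i\le0$ outside the updated set $U\cup L$, so each solve increases it. This loop uses at most $n-\#U$ solves, and it ends with $\min\{F_i(u),u_i-\phi_i\}=0$ outside $U$.

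Let $u$ and $u'$ be successive vectors entering Step 2. They agree on the updated set $U$. Outside it, $F_i(u)\ge0$, and either $u_i'=\phi_i\le u_i$ or $F_i(u')=0\le F_i(u)$. Hence $u'\le u\le\psi$. The set $U$ shrinks at every pass, which gives the counts. At termination, $u$ is feasible and $F(u)$ has the signs required by (19). □

## 5. Examples

**The p-Laplacian and minimal surfaces.** Consider
$$a(\xi)=(\delta^2+|\xi|^2)^{(p-2)/2}\xi,\qquad\delta\ge0.$$
Condition (A1) holds uniformly in $\delta$. The quotient of the radial and tangential eigenvalues of $Da$ is
$$\frac{\delta^2+(p-1)|\xi|^2}{\delta^2+|\xi|^2}.$$
Theorems 10 and 13 therefore apply for every $1<p<\infty$. One stencil serves all $\delta\ge0$ and all $p$ in a compact subinterval. Since $a$ is invariant under rotations, (20) shows that every consistent antitone scheme has width
$$R\ge\frac{|p-2|}{2\sqrt{p-1}}.$$
For the minimal surface operator, where $p=\delta=1$, the quotient tends to zero. By Theorem 11, no finite width is possible.

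**Other fluxes.** The construction applies to every flux that is positively homogeneous of degree $p-1>0$ and $C^2$ off the origin, provided that $Da$ has a positive definite symmetric part on the unit sphere. This covers smooth, strongly convex Finsler $p$-Laplacians, and also fluxes without a potential. A continuous nondecreasing reaction term, such as the Michaelis–Menten term of [1] extended monotonically to $\mathbb R$, can be added at each node. Theorem 10(b) and Corollary 14 remain valid.

**Two-point fluxes are insufficient.** Suppose that $|\xi|^{p-2}\xi=\sum_zq_z(\xi\cdot z)z$, with finitely many continuous functions $q_z$. Choose nonzero vectors $\zeta_z\perp z$. The operator $\prod_z(\zeta_z\cdot\nabla)$ then annihilates $\nabla|\xi|^p$, so the Fourier transform of $|\xi|^p$ is supported in finitely many hyperplanes. Unless $p$ is an even integer, this transform is a nonzero multiple of $|\cdot|^{-d-p}$ away from the origin, which is a contradiction.

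**Explicit elements in the plane.** Special exponents admit short formulas. For $p=4$, the identity
$$|\xi|^4=\tfrac23(\xi_1^4+\xi_2^4)+\tfrac16\big((\xi_1+\xi_2)^4+(\xi_1-\xi_2)^4\big)$$
gives a nine-point scheme with two-point fluxes.

For $4/3\le p\le2$, one can use the upwind gradient of [22]. Put $\alpha_z=(u_z-u_0)^+$ for $z=\pm e_1,\pm e_2$, and let $\Phi=|\alpha|^p/p$. Then $\Phi(\ell_\xi)=|\xi|^p/p$. The mixed derivatives between outer nodes are nonpositive because $p\le2$. Where $\alpha_z>0$,
$$\partial_0\partial_z\Phi=-|\alpha|^{p-2}\Big(1-(2-p)\frac{\alpha_z\sum_{z'}\alpha_{z'}}{|\alpha|^2}\Big)\le0,$$
since the fraction is at most $3/2$. Thus $\nabla\Phi$ is an element with the exact flux.

## 6. Concluding Remarks

For fluxes independent of $x$ that satisfy (A1), a bounded ellipticity ratio suffices for a conservative, strictly T-monotone discretization with a bounded stencil on any quasi-uniform node set. For gradient fluxes, it is also necessary in the sense of Theorem 11. The solvers built on T-monotonicity can therefore be applied to sparse, convergent discretizations of the $p$-Laplace obstacle problem for all $1<p<\infty$.

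The proof of Theorem 9 gives no stencil of practical size, and we report no computations. The smallest possible width remains unknown, and in the uniformly elliptic case there is a gap between the square-root lower bound (20) and the linear upper bound of Theorem 12. We also do not know whether (A1) can be removed for degenerate or singular fluxes.

## References

[1] X. He and P. Yang, "The primal-dual active set method for a class of nonlinear problems with T-monotone operators," *Mathematical Problems in Engineering*, vol. 2019, Article ID 2912301, 2019.

[2] R. H. W. Hoppe, "Multigrid algorithms for variational inequalities," *SIAM Journal on Numerical Analysis*, vol. 24, pp. 1046–1065, 1987.

[3] M. Hintermüller, K. Ito, and K. Kunisch, "The primal-dual active set strategy as a semismooth Newton method," *SIAM Journal on Optimization*, vol. 13, pp. 865–888, 2003.

[4] O. Bokanowski, S. Maroso, and H. Zidani, "Some convergence results for Howard's algorithm," *SIAM Journal on Numerical Analysis*, vol. 47, pp. 3001–3026, 2009.

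[5] J.-P. Zeng and S. Z. Zhou, "A domain decomposition method for a kind of optimization problems," *Journal of Computational and Applied Mathematics*, vol. 146, pp. 127–139, 2002.

[6] T. S. Motzkin and W. Wasow, "On the approximation of linear elliptic differential equations by difference equations with positive coefficients," *Journal of Mathematics and Physics*, vol. 31, pp. 253–259, 1953.

[7] H.-J. Kuo and N. S. Trudinger, "Discrete methods for fully nonlinear elliptic equations," *SIAM Journal on Numerical Analysis*, vol. 29, pp. 123–135, 1992.

[8] M. Kocan, "Approximation of viscosity solutions of elliptic partial differential equations on minimal grids," *Numerische Mathematik*, vol. 72, pp. 73–92, 1995.

[9] M. Neilan, A. J. Salgado, and W. Zhang, "Numerical analysis of strongly nonlinear PDEs," *Acta Numerica*, vol. 26, pp. 137–303, 2017.

[10] L. Diening, C. Kreuzer, and S. Schwarzacher, "Convex hull property and maximum principle for finite element minimisers of general convex functionals," *Numerische Mathematik*, vol. 124, pp. 685–700, 2013.

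[11] S. Pollock and Y. Zhu, "Discrete comparison principles for quasilinear elliptic PDE," arXiv:1708.02301, 2017.

[12] J. Droniou, "Finite volume schemes for diffusion equations: introduction to and review of modern methods," *Mathematical Models and Methods in Applied Sciences*, vol. 24, pp. 1575–1619, 2014.

[13] A. M. Oberman, "Finite difference methods for the infinity Laplace and p-Laplace equations," *Journal of Computational and Applied Mathematics*, vol. 254, pp. 65–80, 2013.

[14] F. del Teso and E. Lindgren, "A finite difference method for the variational p-Laplacian," *Journal of Scientific Computing*, vol. 90, article 67, 2022.

[15] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, pp. 305–321, 1978.

[16] T. Y. Hou and X.-H. Wu, "A multiscale finite element method for elliptic problems in composite materials and porous media," *Journal of Computational Physics*, vol. 134, pp. 169–189, 1997.

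[17] R. Richberg, "Stetige streng pseudokonvexe Funktionen," *Mathematische Annalen*, vol. 175, pp. 257–286, 1968.

[18] A. Chambolle, A. Giacomini, and L. Lussardi, "Continuous limits of discrete perimeters," *ESAIM: Mathematical Modelling and Numerical Analysis*, vol. 44, pp. 207–230, 2010.

[19] G. M. Lieberman, "The natural generalization of the natural conditions of Ladyzhenskaya and Ural'tseva for elliptic equations," *Communications in Partial Differential Equations*, vol. 16, pp. 311–361, 1991.

[20] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd edition, Academic Press, 2003.

[21] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

[22] A. Chambolle, S. E. Levine, and B. J. Lucier, "An upwind finite-difference method for total variation–based image smoothing," *SIAM Journal on Imaging Sciences*, vol. 4, pp. 277–299, 2011.
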